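# Minimum-Cost Probe Design for Network Tomography in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the identification of additive link metrics in an undirected network from probes routed along simple paths between given monitors. The known identifiability conditions allow arbitrarily long probes, although a probe in a changing network is useful only if it arrives before its route breaks. We show that probe cost can be optimized exactly. For any nonnegative additive cost, such as hop count, a deterministic polynomial-time algorithm lists $O(n^5m)$ probes, where $n$ and $m$ count nodes and links. Every probe is an integer combination of listed probes that cost no more than it does. Consequently, identifiability under a per-probe budget can be decided in polynomial time, and one can compute a measurement basis that simultaneously minimizes the total and the maximum probe cost. For dynamic networks, this gives an exact budgeted test for a monitor placement across given topologies, and the most reliable measurement basis under independent link outages. The same list solves the shortest non-zero path problem in undirected graphs with unoriented labels from an arbitrary abelian group.**

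## I. Introduction

Network tomography infers the internal state of a network from measurements taken at a few nodes [2]. For an additive metric such as delay, each path between two monitors supplies one linear equation. The link metrics are determined when these equations have full rank.

For controllable, cycle-free paths, Ma et al. [3] showed that full rank is equivalent to a 3-connectivity condition. He et al. [1] used that condition to place monitors that keep a network identifiable while its topology changes. They pointed out that the rank cannot be tested efficiently from its definition, because the number of paths is exponential.

The connectivity condition avoids this difficulty by admitting every simple path, however long. That assumption is hardest to justify in the dynamic networks of [1]. A probe must finish within the lifetime of a topology, and its chance of arriving falls with each unreliable link. An operator therefore needs to know which links can be identified with *affordable* probes, and which probes do so most cheaply. With a budget, connectivity no longer answers these questions, and the exponential family of paths returns.

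This paper answers both questions in polynomial time, for every undirected topology, every monitor placement, and every nonnegative additive cost.

### A. Related Work

Earlier work falls into three groups: (1) path construction for tomography, (2) minimum cycle bases, and (3) paths in group-labeled graphs.

In group (1), identifiability was characterized in [4] for measurements that may contain cycles and in [3] for simple paths. Ma et al. [5] construct a full-rank set of simple paths from three independent spanning trees. Their construction minimizes the number of paths but does not optimize their lengths. When the routes are given as an explicit list, a basis can be selected by linear algebra [6]. We know of no earlier polynomial-time algorithm for a minimum-cost basis of all simple monitor-to-monitor paths, or for identifiability under a hop limit given as input.

In group (2), Horton [7] introduced the strategy followed here: find a polynomial list of candidates, then select greedily. His cycles consist of two shortest paths and a link, and our taut ears imitate them. Testing a span by searching for a cheapest object with a non-zero label goes back to de Pina [8]. The closest result is by Eppstein, McCarthy, and Parrish [9]. They use a greedy ear decomposition to compute, over $\mathbb F_2$, a minimum basis of cycles through a root edge. Our algorithm has the same kind of outer loop. Arithmetic modulo 2 does not suffice for tomography, however. A probe uses zero or two links at each non-monitor node, so each such node imposes a linear constraint modulo 2 that need not hold over the reals. Most of our proof concerns the probes that supply the missing dimensions.

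In group (3), Iwata and Yamaguchi [10] find a shortest non-zero path in the *oriented* model, where crossing a link backward inverts its label. Tomography leads to the *unoriented* model [11], where both directions carry the same label. For that model, Arkin et al. [12] test whether all paths between two nodes have a given length modulo a fixed integer. Liu and Yoo [13] decide the existence of labeled disjoint paths for a fixed finite abelian group. We need a shortest path, over a group that may be infinite and depends on the input. The undirected next-to-shortest path problem [14] is a known special case.

### B. Summary of Contributions

1) We construct in polynomial time a list of $O(n^5m)$ probes that generates all probes over the integers, at every budget simultaneously (Theorem III.1).

2) We derive a polynomial-time test for budgeted identifiability, and a measurement basis whose $i$-th cheapest probe is as cheap as possible for every $i$ (Theorem III.2).

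3) We solve the shortest non-zero path problem in the unoriented model for all abelian groups (Corollary III.3).

4) We apply these results to multiple topologies, unreliable links, and the reuse of earlier measurements (Section VI).

Section II states the model and Section III the main results. Section IV gives the algorithm, and Section V proves it correct. Section VI treats dynamic networks, and Section VII concludes.

## II. Problem Formulation

### A. Network Model

A topology is a simple undirected graph $\mathcal G=(V,L)$ with $n$ nodes, $m$ links, and monitors $M\subseteq V$. A *probe* is a simple path between two distinct monitors. As in [1], [3], the monitors may use any such path.

Each link $e$ has an unknown real metric, the same in both directions, and a known cost $\ell(e)\ge0$. The cost $\ell(P)$ of a path is the sum of its link costs. Costs are rational unless stated otherwise. The algorithms only add, subtract, and compare them.

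We identify a path with its incidence vector in $\mathbb Z^L$. The subpath of $P$ between $p$ and $q$ is $P[p,q]$. Juxtaposition denotes concatenation, with each piece traversed in the direction required.

### B. Objective of Network Tomography

Let $\mathcal U_B$ be the real span of the probes of cost at most $B$, where $B=\infty$ is allowed.

**Definition 1.** A link is *$B$-identifiable* if its unit vector lies in $\mathcal U_B$. The network is $B$-identifiable if $\mathcal U_B=\mathbb R^L$.

*Example:* Join a center to three monitors by disjoint legs of $k\ge4$ links. Add a hub adjacent to every other non-monitor node, and use unit costs. The network is identifiable by the condition of [3], and every link lies on a probe of at most $k+3$ hops. Yet every probe of fewer than $2k$ hops uses exactly two hub links and two monitor links. Raising all hub metrics by $\epsilon$ and lowering the three monitor-link metrics by $\epsilon$ changes none of these measurements. Thus connectivity and cheap coverage together do not imply budgeted identifiability.

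### C. Objective of Probe Design

Given $B$, we seek probes of cost at most $B$ that span $\mathcal U_B$ and are as cheap as possible. Such a set reveals everything that can be learned within the budget, whether or not the whole network is $B$-identifiable.

## III. Optimal Probe Design

**Theorem III.1.** Given an undirected topology, monitors, and nonnegative link costs, Algorithm 1 deterministically constructs a set $\mathcal C$ of $O(n^5m)$ probes with the following property. Every probe $P$ is an integer linear combination of probes $C\in\mathcal C$ with $\ell(C)\le\ell(P)$. The algorithm runs in polynomial time and uses $O(n^5m)$ shortest-path computations.

The proof occupies Sections IV and V. To design the probes, scan $\mathcal C$ in nondecreasing order of cost, and keep each probe that is linearly independent of those already kept. Call the result $P_1,\dots,P_r$.

**Theorem III.2.** The probes $P_1,\dots,P_r$ are computed in polynomial time and satisfy:

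(i) For every $B$, those of cost at most $B$ form a basis of $\mathcal U_B$.

(ii) If $Q_1,\dots,Q_k$ are any linearly independent probes in nondecreasing order of cost, then $k\le r$ and $\ell(P_i)\le\ell(Q_i)$ for all $i\le k$.

*Proof.* By Theorem III.1, the candidates of cost at most $B$ span $\mathcal U_B$, and the scan keeps a basis of their span. This gives (i). For (ii), the space $\mathcal U_{\ell(Q_i)}$ has dimension at least $i$, so (i) gives $\ell(P_i)\le\ell(Q_i)$. The independence tests use Gaussian elimination. ∎

Part (i) determines the smallest budget at which each link becomes identifiable. By (ii), the basis in (i) minimizes both the maximum cost and the total cost among probe sets spanning $\mathcal U_B$. It also minimizes the sum of any nonnegative nondecreasing function of the probe costs.

**Corollary III.3.** Let an undirected graph have nonnegative link costs and labels $w:L\to\Gamma$ in an abelian group. Given distinct nodes $s,t$ and $g\in\Gamma$, one can find a cheapest simple $s$–$t$ path with $\sum_{e\in P}w(e)\ne g$, or report that none exists. This takes polynomial time and polynomially many group operations and equality tests.

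*Proof.* Subtract $g$ from the labels of the links at $s$, so that the forbidden value becomes $0$. Take $M=\{s,t\}$. If $w(P)\neq0$, then by Theorem III.1 some candidate of cost at most $\ell(P)$ also has a non-zero label. Return the cheapest non-zero candidate. ∎

For example, this finds a cheapest path whose number of links avoids a given residue, even when the modulus is part of the input.

*Remark:* Theorem III.1 has no directed analogue unless P = NP. A spanning list would show whether a given arc lies on a simple directed $s$–$t$ path, which is NP-hard to decide [15].

## IV. Construction of Candidate Probes

We first break ties. Replace the cost of the $i$-th link by the pair $(\ell(e_i),2^i)$, with pairs ordered lexicographically. Costs are now positive, and distinct link sets have distinct costs. It suffices to prove Theorem III.1 for these costs. "Shortest" always refers to cost.

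### A. Stages

The algorithm deletes links and enlarges a set $A$ of *terminals*. An *$A$-path* is a simple path in the current graph that joins two distinct terminals and contains no other terminal. Its *price* is
$$\ell(Q)+\kappa(x,y),$$
where $x,y$ are its ends. The symmetric function $\kappa$ records the cost of continuing from these ends to the monitors over deleted links. We always put $\kappa(x,x)=\infty$. Initially $A=M$, and $\kappa(x,y)=0$ for $x\neq y$.

In each stage, let $N$ be the $A$-path of lowest price, and put $A'=A\cup V(N)$. We use three notions.

- An *ear* is an $A'$-path that uses no link of $N$.
- An *exit* of an interior node $z$ of $N$ is either of the two subpaths of $N$ from $z$ to an end of $N$. The only exit of $z\in A$ is the one-node path $z$.
- A *completion* of a path with both ends in $A'$ is an $A$-path obtained by appending an exit at each end. There are at most four.

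For distinct $z,z'\in A'$, define
$$\kappa'(z,z')=\min\{\ell(F)+\ell(F')+\kappa(x,x')\},$$
where $F$ is an exit from $z$ to $x$ and $F'$ is an exit from $z'$ to $x'$. The minimum is finite. It is attained by disjoint exits, since intersecting exits to distinct terminals run in opposite directions along $N$ and can be uncrossed at lower cost.

Hence an ear $E$ with ends $z,z'$ has a cheapest completion of price $\ell(E)+\kappa'(z,z')$. We call it the *lift* of $E$. The next stage deletes the links of $N$ and uses $A'$ and $\kappa'$. Its terminal paths are exactly the ears.

Repeated lifting turns an $A$-path of any stage into a probe whose cost equals its price. Lifting adds only deleted links, so distinct $A$-paths of one stage give distinct probes and have distinct prices. The added links depend only on the two ends.

The next lemma is the exchange axiom for valuated matroids [16] in rank two.

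**Lemma IV.1.** At every stage, for terminals $x\ne y$ and $u\ne v$,
$$\min\{\kappa(x,v)+\kappa(u,y),\ \kappa(x,u)+\kappa(v,y)\}\le\kappa(x,y)+\kappa(u,v).$$

*Proof.* Initially, at least one pairing on the left consists of two pairs of distinct nodes, so both sides are zero. For the inductive step, take the four exits attaining the two terms on the right. Apply the previous stage's inequality to their far ends, and pair the same exits accordingly. ∎

### B. Candidates

**Definition 2.** An ear is *taut* if it has a link whose removal leaves two paths with the following property. Each, running from an end $z$ of the ear to a node $p$, is the shortest $z$–$p$ path in the subgraph induced by $(V\setminus A')\cup\{z\}$.

One-node paths are allowed here. A taut ear is determined by its two ends and one oriented link.

Let $J=N[a,b]$ be a subpath consisting of interior nodes of $N$, possibly with $a=b$. Let $s,t$ be distinct nodes of $A'\setminus V(J)$. Write $H(J,s,t)$ for the subgraph of the current graph induced by
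$$(V\setminus A')\cup V(J)\cup\{s,t\}.$$
A *seed* for $(J,s,t)$ is one of the following paths:

1. the path $J$;
2. a taut ear from $a$ to $b$;
3. a taut ear from $s$ or $t$ to a node $z\in V(J)$, followed by $J[z,a]$ or $J[z,b]$.

In Algorithm 1, to *record* an $A$-path is to add its probe to $\mathcal C$. Choices for which the required path does not exist are skipped.

**Algorithm 1: Candidate Probe Generation**

```
   input : topology G, monitors M, link costs
   output: candidate probes C
1  A ← M;  κ(x,y) ← 0 for distinct x,y in A;  C ← ∅
2  while G has an A-path do
3      N ← the A-path of lowest price;  A' ← A ∪ V(N);  record N
4      if N has an interior node then
5          foreach pair of distinct nodes of A' do
6              record all completions of the shortest ear between them
7          foreach J = N[a,b], s, t and each seed K for (J,s,t) do
8              record all completions of the shortest simple s–t path
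               in H(J,s,t) that contains K, a and b
9      delete the links of N from G;  A ← A';  κ ← κ'
```

*Complexity:* There are at most $m$ stages, and line 3 takes at most $n$ shortest-path computations. For a seed of type 1 or 2, line 8 asks for a cheapest pair of disjoint paths from $\{s,t\}$ to $\{a,b\}$, in either pairing, avoiding the rest of the seed. If $a=b$, the paths share that node only. For a seed of type 3, say from $t$ to $a$, line 8 asks for a shortest $s$–$a$ path avoiding the rest of the seed and passing through $b$, unless the seed already contains $b$. Each task is a minimum-cost flow problem of value at most two and takes at most two shortest-path computations [17].

A stage in which $N$ has $k\ge1$ interior nodes records $O(k^3n^2m)$ paths. The values of $k$ sum to at most $n$. This gives the bounds in Theorem III.1.

## V. Correctness of the Construction

Fix an abelian group $\Gamma$ and labels $w:L\to\Gamma$, extended additively to paths. The *value* $\omega(Q)$ of an $A$-path is the label of its probe. It equals $w(Q)$ plus a term depending only on the ends of $Q$.

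**Theorem V.1.** At any stage, the lowest-priced $A$-path of non-zero value, if one exists, is either recorded in that stage or is the lift of an ear.

*Proof of Theorem III.1 from Theorem V.1.* Fix a probe $P_0$. Let $\Lambda$ be the integer span of the candidates of cost at most $\ell(P_0)$. Take $\Gamma=\mathbb Z^L/\Lambda$, and label each link by the class of its unit vector.

Suppose $w(P_0)\ne0$. Splitting $P_0$ at its monitors shows that the cheapest non-zero $M$-path $P$ exists and costs at most $\ell(P_0)$. If $P$ is not recorded in the first stage, it is the lift of an ear. Lifting preserves price and value, so that ear is the lowest-priced non-zero path of the next stage. We may repeat the argument there. The algorithm ends with no $A$-path left, so at some stage $P$ is added to $\mathcal C$. Then $P\in\Lambda$, contradicting $w(P)\neq0$. ∎

The rest of this section proves Theorem V.1. Call the path in question $\widehat P$, with ends $x,y$. We may assume $\widehat P\ne N$, so that $\omega(N)=0$. We will show that the value of $\widehat P$ is governed by the order of two of its nodes on $N$. We then show that it contains a seed from which line 8 recovers it.

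### A. Reduction to a Segment

By Lemma IV.1, the ends of $N$ can be named $u,v$ so that
$$\kappa(x,v)+\kappa(u,y)\le\kappa(x,y)+\kappa(u,v).\tag{1}$$
In particular, $x\ne v$ and $y\ne u$.

If $x=u$, let $s$ be the last node of the common initial segment of $\widehat P$ and $N$. Otherwise let $s=x$. Define $t$ symmetrically from $y$ and $v$. Put $P=\widehat P[s,t]$. Neither its first nor its last link lies on $N$. A *visit* is an interior node of $P$ that lies on $N$.

Suppose there is no visit. Then $P$ is an ear, and we are done if $\widehat P$ is its lift. Otherwise $N$ has an interior node. Let $E$ be the shortest $s$–$t$ ear. The lifts of $E$ and $P$ are both cheaper than $\widehat P$, so both have value zero, and $w(E)=w(P)$. Substituting $E$ for $P$ in $\widehat P$ therefore preserves the value. Minimality gives $E=P$, and line 6 records $\widehat P$.

From now on there is a visit. Let $a$ and $b$ be the visits nearest to $u$ and to $v$ along $N$. Put $J=N[a,b]$ and $H=H(J,s,t)$. The path $P$ lies in $H$ and consists of ears and links of $J$. It suffices to show that line 8 computes $P$ for some seed.

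A *route* is a simple path in $H$ from a node of $\{s,a\}$ to a node of $\{b,t\}$ that contains $s$ and $t$ only as ends, if at all. Its *type* is its ordered pair of ends. We turn a route into an $A$-path by prepending $\widehat P[x,s]$ or $N[u,a]$ and appending $N[b,v]$ or $\widehat P[t,y]$, according to its type. The price and value of a route are those of this $A$-path. For a route $Q$ of type $(i,j)$, they have the form
$$\ell(Q)+\gamma_{ij}\qquad\text{and}\qquad w(Q)+\tau_{ij}.$$
Inequality (1) gives $\gamma_{sb}+\gamma_{at}\le\gamma_{st}+\gamma_{ab}$.

Add $\gamma_{sb}-\gamma_{ab}$ to the cost of each link at $s$, and add $\gamma_{st}-\gamma_{sb}$ to the cost of each link at $t$. Write $|Q|$ for the resulting *length* of a walk $Q$. Links not incident with $s$ or $t$ keep their positive costs. Every route has price at most $|Q|+\gamma_{ab}$, with equality for types $(s,t)$ and $(a,b)$.

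Call a route *short* if $|Q|\le|P|$. Put
$$\nu=|J|,\qquad \lambda(z)=|J[a,z]|\ \text{ for } z\in V(J),\qquad \Delta=\tau_{st}+\tau_{ab}-\tau_{sb}-\tau_{at}.$$
We use three facts. All walks below lie in $H$ and contain $s,t$ only as ends.

**(F1)** *Every short route other than $P$ has value zero.* Its $A$-path has price at most that of $\widehat P$ and differs from $\widehat P$. The difference is clear for type $(s,t)$. For the other types, the $A$-path contains $N[u,a]$ or $N[b,v]$, and $\widehat P$ contains neither.

**(F2)** *Every walk from $\{s,a\}$ to $\{b,t\}$ has length at least $\nu$.* Such a walk contains a route that is no longer, and the $A$-path of the route $J$ is $N$, which has the lowest price. Extending walks along $J$ gives three consequences for $z\in V(J)$:

- A walk from $s$ or $a$ to $z$ has length at least $\lambda(z)$.
- A walk from $z$ to $b$ or $t$ has length at least $\nu-\lambda(z)$.
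- Every subpath of $J$ is a shortest walk between its ends.

**(F3)** For routes $Q_1,Q_2,Q_3,Q_4$ of types $(s,t),(a,b),(s,b),(a,t)$, respectively,
$$\omega(Q_1)+\omega(Q_2)-\omega(Q_3)-\omega(Q_4)=\Delta+w(Q_1+Q_2-Q_3-Q_4).$$
Call the four routes a *rectangle* if $Q_1+Q_2=Q_3+Q_4$. By (F1), a rectangle of short routes has $\omega(Q_1)=\Delta$.

These facts and the definition of a seed are symmetric under exchanging $s\leftrightarrow t$ and $a\leftrightarrow b$.

Let $Q$ be an $s$–$t$ route that meets $J$, and let $a',b'$ be its nodes on $J$ with the smallest and largest $\lambda$. Call $Q$ *forward* if it reaches $a'$ no later than $b'$, and *backward* otherwise.

**Lemma V.2.** A short forward route has value $\Delta$. A short backward route has value $\Delta+2w(J[a',b'])$.

*Proof.* Consider the routes
$$Q_2=J[a,a']\,Q[a',b']\,J[b',b],\qquad Q_3=Q[s,b']\,J[b',b],\qquad Q_4=J[a,a']\,Q[a',t].$$
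They are simple by the choice of $a',b'$, and no longer than $Q$ by (F2). Hence they have value zero. Comparing $Q_2$ with $J$ gives $w(Q[a',b'])=w(J[a',b'])$. The vector $Q+Q_2-Q_3-Q_4$ is zero if $Q$ is forward and is $2Q[a',b']$ otherwise. Apply (F3). ∎

Together with (F1), this gives a fourth fact.

**(F4)** *A short $s$–$t$ route that passes through $a$ and $b$ in the same order as $P$ is equal to $P$.*

The next lemma says that an ear of $P$ can fail to be taut only by running close to another ear.

**Lemma V.3.** Let $E$ be an ear of $P$ with ends $e_1,e_2$ that is not taut. Fix $\theta$, and put $\theta_1=0$ and $\theta_2=\theta$. For interior nodes $z$ of $E$, define
$$h(z)=\min\{|E[e_1,z]|,\ |E[z,e_2]|+\theta\}.$$
Then there is a path $\sigma$ from an interior node $p$ of another ear of $P$ to an interior node $z$ of $E$. It avoids $A'$ and meets $P$ only at its ends. Moreover, for some $i\in\{1,2\}$ there is a path $W$ from $e_i$ to $p$, with all other nodes outside $A'$, such that
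$$|W|+|\sigma|+\theta_i\le h(z).$$

*Proof.* By (F4), $E$ is the shortest ear with its ends that avoids the interiors of the other ears of $P$.

Along the interior of $E$, the first term in $h$ increases and the second decreases. So there is a link of $E$ such that the first term attains $h$ at all interior nodes before it, and the second at all interior nodes after it. Remove that link. Since $E$ is not taut, one remaining piece $E[e_i,z^*]$ has a shorter replacement $R$ whose nodes other than $e_i$ lie outside $A'$. Here $z^*$ is an interior node, and $|R|+\theta_i<h(z^*)$.

The path $R$ meets the interior of another ear, since otherwise $E$ could be shortened. Let $p$ be the last such node on $R$, and let $z$ be the first node of $E$ after $p$ on $R$. Set $W=R[e_i,p]$ and $\sigma=R[p,z]$. The remainder $R[z,z^*]$ avoids the other ears, so it is at least as long as $E[z,z^*]$. Therefore
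$$|W|+|\sigma|+\theta_i\le h(z^*)-|E[z,z^*]|\le h(z),$$
because $h$ changes by at most the distance traveled along $E$. ∎

### B. Forward Paths

Suppose $P$ is forward, so that $\Delta=\omega(P)\ne0$. If $a=b$, then by (F4), line 8 computes $P$ from the seed $J$.

Otherwise write $P=XYZ$ with $X=P[s,a]$, $Y=P[a,b]$, and $Z=P[b,t]$. Consider a path $\sigma$ in $H$ from $X-s$ to $Z-t$ that meets $X\cup Z$ only at its ends. These ends split $X=X_1X_2$ and $Z=Z_1Z_2$. Suppose that
$$|\sigma|\le|Y|+\min\{|X_1|,|X_2|\}+\min\{|Z_1|,|Z_2|\}.\tag{2}$$
Then $X_1\sigma Z_2$, $X_2\sigma Z_1$, $X_1\sigma Z_1$, $X_2\sigma Z_2$ form a rectangle of short routes. The first has value $\Delta\ne0$, so $X_1\sigma Z_2=P$.

Apply this to a subpath $\sigma$ of $J$ that joins $X$ to $Z$ and has no interior node on $X\cup Z$. Inequality (2) holds by (F2). Since $X_1\sigma Z_2=P$ contains $a$ and $b$, we get $\sigma=J=Y$. Thus $X$ and $Z$ are ears.

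If $Z$ is not taut, apply Lemma V.3 with $\theta=0$. The resulting $\sigma$ joins $X$ to $Z$, and $|W|+|\sigma|\le\min\{|Z_1|,|Z_2|\}$. By (F2), $|X_j|+|W|\ge0$ for $j=1,2$, so (2) holds. But $X_1\sigma Z_2$ misses $a$, a contradiction. Hence $Z$ is a seed of type 3, and by (F4), line 8 computes $P$ from it.

### C. Connections Within a Backward Path

Now suppose $P$ is backward. It consists of three *strands*, oriented as written:
$$X=P[s,b],\qquad Y=P[a,b],\qquad Z=P[a,t].$$
The path $P$ traverses $Y$ in reverse. Each strand is a route of length at least $\nu$, so each is short and has value zero. Put $\delta=w(J)=w(Y)$. Then $\omega(P)=\Delta+2\delta$.

An *inner visit* is a visit other than $a$ and $b$. A *gap* is a subpath of $J$ between two visits that are consecutive along $J$. A gap with both ends on $Y$ must be a link of $Y$. Otherwise, substituting it into $Y$ would contradict (F2) and (F4).

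The next two lemmas restrict cheap connections between different strands.

**Lemma V.4.** Let a path $\sigma$ in $H$ join an interior node $p$ of $X$ to an interior node of $Z$, meeting $P$ only at its ends. Let these ends split $X=X_1X_2$ and $Z=Z_1Z_2$, and suppose
$$|\sigma|\le\min\{|X_1|+|Z_1|,\ |X_2|+|Z_2|,\ |X_1|+|Z_2|+\nu,\ |X_2|+|Z_1|+\nu\}.\tag{3}$$
Then:

(i) $\Delta\ne0$.

(ii) There is no gap $\rho$ from an inner visit $r$ of $X$ to an inner visit $q$ of $Y$ that is disjoint from $\sigma-p$ and satisfies
$$|\rho|+|\sigma|\le|X[s,r]|+|Y[q,b]|+|X_2|+|Z_1|.\tag{4}$$

*Proof.* (i) By (3), the routes
$$Q_1=X_1\sigma Z_2,\qquad Q_2=Z_1\sigma X_2,\qquad Q_3=X_1\sigma Z_1Y,\qquad Q_4=YX_2\sigma Z_2$$
are short, and none is $P$. Since $Q_1+Q_2-Q_3-Q_4=-2Y$, (F3) gives $\Delta=2\delta$. Hence $2\Delta=\omega(P)\ne0$.

(ii) Suppose first that $r$ lies on $X_2$. Both $P$ and $Q_4$ contain the subpath $Y[q,b]X[b,r]$. Replace it by $\rho$ in each. By (F2), this gives two short routes, and neither contains $b$, so both have value zero. The replacement changes the two values by the same amount. Thus $\omega(P)=\omega(Q_4)=0$, a contradiction.

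Suppose instead that $r$ precedes $p$ on $X$. Then
$$Q_1,\qquad Y[a,q]\,\rho\,X[r,b],\qquad X,\qquad Y[a,q]\,\rho\,X[r,p]\,\sigma Z_2$$
form a rectangle. The second route is short because $|\rho|\le\nu\le|Z|$ and $|X[s,r]|\ge0$. The fourth is short by (4). Hence $\Delta=\omega(Q_1)=0$, contradicting (i). ∎

Every subpath $\sigma$ of $J$ from a visit $p$ of $X$ to a visit $z$ of $Z$ satisfies inequality (3). Indeed, $|\sigma|=|\lambda(p)-\lambda(z)|$, while (F2) bounds $|X_1|,|X_2|,|Z_1|,|Z_2|$ below by $\lambda(p),\ \nu-\lambda(p),\ \lambda(z),\ \nu-\lambda(z)$.

**Lemma V.5.** Let $\rho$ be a gap from an inner visit $r$ of $X$ to an inner visit $q$ of $Y$. Let a path $\rho'$ in $H$ join an interior node $q'$ of $Y$ to an interior node $z$ of $Z$, with no other node on $P\cup\rho$. Define the routes
$$R_1=X\,Y[b,q']\,\rho'\,Z[z,t],\qquad R_2=Z[a,z]\,\rho'\,Y[q',b],$$
$$R_3=X[s,r]\,\rho\,Y[q,q']\,\rho'\,Z[z,t],\qquad R_4=Z[a,z]\,\rho'\,Y[q',q]\,\rho\,X[r,b].$$
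If $R_1$ and $R_2$ are short, then $q$ strictly precedes $q'$ on $Y$, and at least one of $R_3,R_4$ is not short.

*Proof.* The routes $R_5=X[s,r]\,\rho\,Y[q,a]\,Z$ and $R_6=Y[a,q]\,\rho\,X[r,b]$ are short by (F2). None of the six routes is $P$.

If $q'$ precedes or equals $q$, then
$$P+R_3=R_1+R_5.$$
This identity shows that $R_3$ is short. All four routes have type $(s,t)$, so $\omega(P)=0$, a contradiction.

If $q$ strictly precedes $q'$, then
$$P+R_3-R_1-R_5=2Y[q,q']=Y+R_4-R_2-R_6.$$
The routes on the left have type $(s,t)$, and those on the right have type $(a,b)$. The terms $\tau$ therefore cancel on each side. If $R_3$ and $R_4$ were both short, (F1) would again give $\omega(P)=0$. ∎

Finally, we specialize Lemma V.3 to the last ear of $P$.

**Lemma V.6.** Suppose $Z=J[a,g]\,E$, where $E$ is an ear that is not taut and $g=a$ is allowed. Then there is a path $\sigma$ from an interior node of a strand $S\in\{X,Y\}$ to an interior node of $E$. It avoids $A'$ and meets $P$ only at its ends. These ends split $S=S_1S_2$ and $Z=Z_1Z_2$ so that
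$$|\sigma|\le\min\{|S_1|,\ |S_2|-\nu\}+\min\{|Z_1|,\ |Z_2|+\nu\}.\tag{5}$$
In particular, (3) holds if $S=X$.

*Proof.* Apply Lemma V.3 with $e_1=g$, $e_2=t$, and $\theta=\nu-\lambda(g)$. The second minimum in (5) equals $\mu:=h(z)+\lambda(g)$.

If $i=1$, the walk $W'=J[a,g]\,W$ satisfies $|W'|+|\sigma|\le\mu$. By (F2), $|S_1|+|W'|\ge0$ and $|S_2|+|W'|\ge\nu$. These give (5).

If $i=2$, then $|W|+|\sigma|+\nu\le\mu$. By (F2), $|S_1|+|W|\ge\nu$ and $|S_2|+|W|\ge0$. These also give (5). ∎

### D. Recovery of a Backward Path

Two observations will finish each case.

- If $Z$ is a seed, line 8 computes $P$ from it. This follows from (F4), since an $s$–$t$ path containing $Z$ and $b$ reaches $b$ before $a$.
- If $Y$ is a seed and $\Delta\neq0$, line 8 computes $P$ from it. A short $s$–$t$ route containing $Y$ has value $\Delta$ or $\Delta+2\delta$. Both are non-zero, so the route is $P$.

**Case 1: Neither $X$ nor $Z$ has an inner visit.** All gaps have both ends on $Y$, so $Y=J$. The strand $Z$ is an ear. If it is taut, it is a seed. Otherwise Lemma V.6 applies with $S=X$, and Lemma V.4(i) gives $\Delta\ne0$. Then the seed $Y=J$ recovers $P$.

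**Case 2: Exactly one of $X,Z$ has an inner visit, and so does $Y$.** By symmetry, assume that $X$ has one and $Z$ is an ear. Some gap $\rho$ joins an inner visit $r$ of $X$ to an inner visit $q$ of $Y$. Suppose $Z$ is not taut, and take $\sigma$ from Lemma V.6.

If $S=X$, then (5) gives $|\rho|+|\sigma|\le\nu+|\sigma|\le|X_2|+|Z_1|$. This implies (4) and contradicts Lemma V.4(ii).

If $S=Y$, apply Lemma V.5 with $\rho'=\sigma$. The route $R_1$ is short because $|\sigma|\le|S_1|+|Z_1|$. The route $R_2$ is short because $|\sigma|\le|S_1|+|Z_2|+\nu$. So $q$ strictly precedes $q'$, and
$$|P|-|R_3|=|X[r,b]|+|Y[a,q]|+|S_2|+|Z_1|-|\rho|-|\sigma|,$$
$$|P|-|R_4|=|X[s,r]|+|Y[a,q]|+|S_2|+|Z_2|-|\rho|-|\sigma|.$$
The first difference is nonnegative since $|\rho|\le\nu$ and $\nu+|\sigma|\le|S_2|+|Z_1|$. The second is nonnegative since $|\rho|\le\lambda(r)+\lambda(q)\le|X[s,r]|+|Y[a,q]|$ and $|\sigma|\le|S_2|+|Z_2|$. This contradicts Lemma V.5. Hence $Z$ is taut and is a seed.

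**Case 3: Exactly one of $X,Z$ has an inner visit, and $Y$ has none.** By symmetry, assume this time that $Z$ has one. Then $X$ and $Y$ are ears. Let $g$ be the last visit of $P$, and put $E=P[g,t]$. By (F2) and (F4), $Z=J[a,g]\,E$. The routes
$$X\,J[b,g]\,E,\qquad Y,\qquad X,\qquad Y\,J[b,g]\,E$$
form a rectangle. They are short because $|J[b,g]|\le\nu$, and the first misses $a$. Hence $\Delta=0$.

Suppose $E$ is not taut, and take $\sigma$ from Lemma V.6. Lemma V.4(i) excludes $S=X$, so $S=Y$. The route $X\,J[b,a]\,S_1\,\sigma Z_2$ is short, because $\nu+|\sigma|\le|S_2|+|Z_1|$. It reaches $b$ before $a$ and differs from $P$, contradicting (F4). Hence $E$ is taut and $Z$ is a seed.

**Case 4: Both $X$ and $Z$ have inner visits.** Choose a subpath $\sigma$ of $J$ from an inner visit $p$ of $X$ to an inner visit $z$ of $Z$, with no interior node on $X\cup Z$.

Suppose $\sigma$ meets $Y$. Gaps between nodes of $Y$ are links of $Y$, so $\sigma=\rho\,Y[q,q']\,\rho'$ for two gaps $\rho,\rho'$. In Lemma V.5, the routes $R_1,R_2$ are then short by (F2). The routes $R_3,R_4$ are short because $\sigma$ satisfies (3). This is impossible. So $\sigma$ is a gap, and Lemma V.4(i) gives $\Delta\ne0$. By (F1) and Lemma V.2, *there is no short forward route*.

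Next suppose $Y$ has an inner visit. Then some gap $\rho$ joins an inner visit $q$ of $Y$ to an inner visit $r$ of $X$ or $Z$. By symmetry, take $r$ on $X$. The right side of (4) is at least
$$\lambda(r)+(\nu-\lambda(q))+(\nu-\lambda(p))+\lambda(z)\ \ge\ 2\nu-|\rho|-|\sigma|\ \ge\ |\rho|+|\sigma|,$$
since two distinct gaps have total length at most $\nu$. This contradicts Lemma V.4(ii). Hence $Y$ is an ear.

Let $f$ and $g$ be the first and last visits of $P$. If $\lambda(f)<\lambda(g)$, then $P[s,f]\,J[f,g]\,P[g,t]$ is a short forward route. So $\lambda(g)<\lambda(f)$, and (F2) and (F4) give
$$X=P[s,f]\,J[f,b],\qquad Z=J[a,g]\,P[g,t].$$

Finally, suppose $Y$ is not taut. Lemma V.3 with $\theta=0$ gives a path $\eta$ from an interior node $p'$ of $P[s,f]$ or $P[g,t]$ to an interior node of $Y$. The latter splits $Y=Y_1Y_2$, and $|\eta|\le\min\{|Y_1|,|Y_2|\}$. According to the position of $p'$, either
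$$P[s,p']\,\eta\,Y_1Z\qquad\text{or}\qquad X\,Y_2\,\eta\,P[p',t]$$
is a short forward route, which is impossible. So $Y$ is a seed of type 2, and it recovers $P$ because $\Delta\ne0$.

In every case $\widehat P$ is a completion of a path computed in line 8. This proves Theorem V.1, and with it Theorem III.1. ∎

## VI. Probe Design for Dynamic Networks

### A. Predicted Topologies

Following [1], consider topologies $\mathcal G_1,\dots,\mathcal G_T$ on a common node set. Give each its own nonnegative link costs and a budget $B_i$, for example a hop limit derived from its predicted lifetime. Call a monitor placement *feasible* if every $\mathcal G_i$ is $B_i$-identifiable. As in [1], isolated nodes are required to be monitors.

**Corollary VI.1.** Feasibility of a placement can be decided in polynomial time. Given a feasible placement, one can find in polynomial time an inclusion-minimal feasible subset, together with its optimal probe basis in each topology.

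*Proof.* Apply Theorem III.2 to each topology. Adding a monitor destroys no probe, so feasibility is monotone. It therefore suffices to try deleting each monitor once. ∎

Minimizing the *number* of monitors remains NP-hard, since infinite budgets give the problem shown to be NP-hard in [1].

### B. Unreliable Links

Suppose that in each attempt, link $e$ is available with a known rational probability $q_e\in(0,1]$, independently of other links and attempts. A probe $P$ succeeds with probability $q(P)=\prod_{e\in P}q_e$.

**Corollary VI.2.** One can compute in polynomial time a probe basis of $\mathcal U_\infty$ that maximizes the smallest success probability. The same basis minimizes $\sum_P1/q(P)$, the expected number of attempts needed to measure each of its probes once.

*Proof.* Use Theorem III.2 with $\ell(e)=-\log q_e$. Every cost comparison is a comparison between products of polynomially many input probabilities and their inverses, so it can be made exactly. ∎

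### C. Reuse of Measurements

Suppose each link keeps its metric across the topologies in which it appears. Let $\mathcal W$ be the span of a given set of paths that have already been measured. Call a probe of $\mathcal G_i$ *admissible* if it costs at most $B_i$.

**Corollary VI.3.** One can compute in polynomial time a minimum-cost set of admissible probes that, together with $\mathcal W$, spans every admissible probe of every topology.

*Proof.* Merge the admissible candidates of all topologies, and run the greedy scan modulo $\mathcal W$. By Theorem III.1, at every cost threshold these candidates span the same space as all admissible probes. The proof of Theorem III.2 then applies in the quotient space. ∎

## VII. Conclusion

For additive tomography over controllable simple paths in undirected networks, a budget on each probe does not make identifiability intractable. One polynomial list of probes captures every budget, and a greedy choice from it is optimal for both total and maximum cost. The same list yields shortest non-zero paths for unoriented labels in any abelian group. The results are theoretical: the bound $O(n^5m)$ has not been optimized, and no experimental evaluation is claimed. A smaller list, and approximation guarantees for monitor placement under probe budgets, remain open.
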